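# THE LIPSCHITZ CRITERION AND CONTINUOUS RIEMANNIAN METRICS WITHOUT SMALL CONVEX NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledyaev and Zhu proved that, on a convex open subset of a smooth Riemannian manifold, a bound for the subgradients of a function is also its Lipschitz rank. We determine how far this criterion can be localized when the metric is rough. Small convex neighborhoods exist if the metric is locally Lipschitz, or if it is continuous and the dimension is two. On every compact connected manifold of dimension at least three, and for every concave modulus of continuity weaker than Lipschitz, we construct a metric with that modulus in which all nonempty convex open sets are dense.

The construction gives a sharp lower bound. For our $\alpha$-Hölder metric, the Lipschitz rank can exceed the subgradient bound by a factor $1+cr^{\alpha/(1-\alpha)}$ on every nondense open set containing a ball of small radius $r$. For every $\alpha$-Hölder metric, the loss on coordinate balls is at most of this order. On the same manifolds, for a Baire generic conformal factor with a given non-Lipschitz modulus, the only nonempty closed convex sets are points, geodesics and the whole manifold.

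## 1. INTRODUCTION

This paper concerns the passage from infinitesimal to metric estimates on a Riemannian manifold, and the convex sets on which that passage loses nothing.

A first example is the Lipschitz criterion of Ledyaev and Zhu [10, Theorem 5.2]. They call an open set $U$ convex if any two of its points are joined inside $U$ by curves whose lengths are arbitrarily close to their distance. On such a set, a lower semicontinuous function is Lipschitz with rank $K$ exactly when its Fréchet subgradients have norm at most $K$. To use the criterion locally they assume that the manifold is *locally convex*, that is, every point has arbitrarily small convex open neighborhoods [10, Corollary 5.3, Theorem 5.4]. Their metrics are smooth, but these definitions make sense for any continuous metric.

A second example is the eikonal inequality $|\nabla f|\le e^{u}$ in a medium whose refractive index $e^u$ is only Hölder continuous. A solution on a domain $U$ extends to a solution on the whole medium exactly when it is Lipschitz with rank one for the optical distance. The domains from which all solutions extend are therefore the convex ones.

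A third example shows that convex sets can be scarce. Monti and Rickly [15] proved that in the first Heisenberg group the convex hull of three points not lying on a geodesic is the whole group. We shall see that a Riemannian metric can behave in a similar way, although all of its tangent spaces are Euclidean.

Local convexity of smooth metrics is due to Whitehead [19]. Minguzzi [13] and Kunzinger, Steinbauer and Stojković [9] obtained convex normal neighborhoods for $C^{1,1}$ metrics. For $C^{1,\alpha}$ metrics shortest paths need not be locally unique [8, 18], but this does not prevent convexity in the above sense. Lytchak and Yaman [12] found the optimal regularity of shortest paths for Hölder metrics. The closest results to ours are those of Lytchak and Petrunin [11]; see also Murphy and Wilhelm [16]. They show that, for a generic smooth metric, a connected convex set either lies in a geodesic or has interior points. Small balls remain convex for such metrics. Our main task is to eliminate the convex sets with interior points.

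The factor lost in the Lipschitz criterion on $U$ is the distortion $D(U)$, the largest ratio of inner distance to distance. For a concave modulus of continuity $\omega$ put

$$\theta(r):=\sup_{t\ge0}\,\bigl(\omega(t)-t/r\bigr). \tag{1.1}$$

For every metric with modulus $\omega$, small coordinate balls of radius $r$ have distortion at most $1+C_1\theta(C_1r)$. Our main result, Theorem 4.3, is a matching lower bound. Suppose that $\omega(t)/t\to\infty$ as $t\to0$, and that the manifold is compact, connected and of dimension at least three. Then there is a metric with modulus $\omega$ for which

$$D(S)>1+c\,\theta(cr)>1$$

for *every* nondense set $S$ containing a ball of small radius $r$. For $\omega(t)=t^\alpha$ we have $\theta(r)=(1-\alpha)(\alpha r)^{\alpha/(1-\alpha)}$. If $\omega(t)=t\log(1/t)$ near zero, then $\theta(r)=e^{-1-1/r}$ for small $r$. What fails for these metrics is local convexity, and with it the preservation of the rank. Bounded subgradients still imply that a function is locally Lipschitz.

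The metric is obtained from a smooth one by a conformal factor with many narrow valleys along corrugated hypersurfaces. Almost shortest curves must follow the valleys, and the corrugation carries them across the boundary of the set. This requires a direction tangent to both a valley and the boundary, which is where the third dimension enters.

Section 2 fixes the notation. Section 3 contains the positive results and a lemma on limits of almost convex sets. The lower bound is proved in Section 4. In Section 5 we apply it to the Lipschitz criterion, to convex functions and to generic metrics.

## 2. PRELIMINARIES AND NOTATION

Throughout, $M$ is a connected $C^\infty$ manifold of dimension $N$ without boundary. A *metric* is a continuous Riemannian metric $g$, and curves are Lipschitz. We write $l$ for length and $\rho$ for distance. Length is lower semicontinuous under uniform convergence of curves; see [2] for background.

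The Fréchet subdifferential $\partial_Ff(m)$ consists of the differentials $d\varphi(m)$ of those $C^1$ functions $\varphi$ for which $f-\varphi$ has a local minimum at $m$.

**Definition 2.1.** For a nonempty set $S\subset M$, let $\rho_S(p,q)\in[0,\infty]$ be the infimum of the lengths of curves in $S$ from $p$ to $q$. The *distortion* of $S$ (see [7]) is

$$D(S):=\sup\{\rho_S(p,q)/\rho(p,q):\ p,q\in S,\ p\ne q\},$$

with $D(S):=1$ for a single point. We call $S$ *convex* if $D(S)=1$.

For open sets this is the definition of [10], since curves in an open set can be smoothed. If $M$ is compact, the Arzelà–Ascoli theorem gives

$$D(\bar S)\le D(S). \tag{2.1}$$

It also shows that a closed set is then convex exactly when it contains at least one shortest path between any two of its points.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. It is *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\to0$. A metric *has modulus* $\omega$ if, locally in charts, $|g_{ij}(x)-g_{ij}(y)|\le K\omega(|x-y|)$ for some $K$.

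The function $\theta$ in (1.1) is nondecreasing. Since $\omega(t)/t$ is nonincreasing,

$$\theta\bigl(t/\omega(t)\bigr)\le\omega(t)\qquad(t>0). \tag{2.2}$$

Hence $\theta(r)\to0$ as $r\to0$. If $\omega$ is non-Lipschitz, then $\theta(r)>0$ for all $r>0$. Otherwise $\theta$ vanishes near zero.

## 3. DISTORTION AND THE LIPSCHITZ CRITERION

**3.1. The best rank.** We begin by restating the criterion of [10] for an arbitrary open set.

**Proposition 3.1.** *Let $g$ be a metric and $U$ a nonempty open set. Then $D(U)$ is the least $K\in[1,\infty]$ with the following property: every lower semicontinuous $f:U\to\mathbb R$ whose Fréchet subgradients have norm at most $1$ is Lipschitz with rank $K$ with respect to $\rho$.*

*Proof.* Let $f$ be such a function and let $\delta>0$. Each $m\in U$ is the center of a coordinate ball on which the norms given by $g$ and by the constant metric $g(m)$ agree up to the factor $1+\delta$. By the Euclidean criterion [4], $f$ is Lipschitz with rank $1+\delta$ on this ball for the constant metric. Subdividing curves and letting $\delta\to0$, we get $|f(p)-f(q)|\le\rho_U(p,q)$. So the rank is at most $D(U)$.

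Conversely, let $U$ be connected and put $f=\rho_U(p,\cdot)$. If $f-\varphi$ has a local minimum at $m$, then along short curves from $m$ the increase of $\varphi$ is at most the length. Hence $\|d\varphi(m)\|\le1$. These functions show that no smaller rank works. If $U$ is disconnected, locally constant functions show that no finite rank works. ∎

**3.2. An upper estimate.** The next proof applies Whitehead's argument [19] to a regularized metric.

**Theorem 3.2.** *Let $g$ have modulus $\omega$, and let $U_r=\{|x|<r\}$ in a chart centered at a given point. There is $C_1$ such that*

$$D(U_r)\le1+C_1\theta(C_1r)$$

*for all small $r$. In particular, a locally Lipschitz metric is locally convex.*

*Proof.* We may assume that $|g_{ij}(x)-g_{ij}(y)|\le K\omega(|x-y|)$ on the closed unit ball. The function $\min_{|y|\le1}(g_{ij}(y)+\lambda|x-y|)$ is $\lambda$-Lipschitz and differs from $g_{ij}$ by at most $K\theta(K/\lambda)$. Mollifying, we obtain a smooth symmetric tensor $g'$ on $\{|x|\le1/2\}$ with

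$$|\nabla g'_{ij}|\le\lambda,\qquad |g'_{ij}-g_{ij}|\le K\theta(K/\lambda)+\delta .$$

For large $\lambda$ and small $\delta$, it is a metric uniformly comparable with the Euclidean one.

Thus, for small $r$, any $p,q\in U_r$ are joined by a shortest $g'$-geodesic $x(t)$ satisfying $|x|\le C_2r$ and $|\ddot x|\le C_3\lambda|\dot x|^2$. Here $C_2,C_3$ do not depend on $r,\lambda,\delta$. Take $\lambda=1/(C_2C_3r)$. Then

$$\tfrac{d^2}{dt^2}|x|^2\ge2|\dot x|^2-2|x||\ddot x|\ge0,$$

so the geodesic stays in $U_r$. Almost shortest $g$-curves from $p$ to $q$ stay in $\{|x|\le1/2\}$, where lengths for $g$ and $g'$ agree up to a factor $1+O(\theta(K/\lambda)+\delta)$. It remains to let $\delta\to0$. ∎

**3.3. Surfaces.** In dimension two, coordinate balls can be replaced by sets with no loss at all. The use of a shortest enclosing loop comes from the geometry of surfaces; see [1, 5].

**Theorem 3.3.** *If $N=2$, every continuous metric is locally convex.*

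*Proof.* Take a chart centered at the given point in which $\frac12|v|\le\|v\|\le2|v|$ on the closed unit disc. For small $s$, let $P(s)$ be the least length of a loop in $\{s\le|x|\le1\}$ with nonzero winding number about $0$. We have $P(s)\le4\pi s$, so minimizers lie in $\{|x|\le4\pi s\}$. Dilating them shows that $P(s)\to P(r)$ as $s\uparrow r$.

Fix a small $r$ and a minimizer $\Gamma$ for $P(r)$. It is a Jordan curve, for otherwise it would split into two shorter loops, one of which winds about $0$. Its inner domain $U$ contains $\{|x|<r\}$. We show that $U$ is convex.

Let $F$ map the unit disc conformally onto $U$. Since $\Gamma$ is rectifiable, $F'$ belongs to $H^1$, and the analytic curves $\Gamma_\lambda(t)=F(\lambda e^{it})$ converge in $W^{1,1}$ to a parametrization of $\Gamma$ as $\lambda\uparrow1$ [6, Chapters 2, 3]. Hence $l(\Gamma_\lambda)\to P(r)$.

Let $p,q\in U$ and let $\delta>0$ be small. Choose $s<r$ and then $\lambda$ so that

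$$l(\Gamma_\lambda)<P(s)+\delta,$$

and so that the closed domain $G$ bounded by $\Gamma_\lambda$ contains $p$, $q$ and $\{|x|\le s\}$ in its interior. Take a simple polygonal arc $\sigma$ from $p$ to $q$ with $l(\sigma)<\rho(p,q)+\delta$. It meets $\Gamma_\lambda$ in finitely many points. If $\sigma\subset G$, then $\rho_U(p,q)<\rho(p,q)+\delta$.

Otherwise its excursions outside $G$ are finitely many noncrossing chords of the exterior of $\Gamma_\lambda$. They cut this exterior into faces. The boundary $\Gamma'$ of the unbounded face arises from $\Gamma_\lambda$ by replacing certain nonoverlapping arcs $\alpha_i$ by excursions $\sigma_i$ with the same ends. Moreover, every excursion has both ends on one of the $\alpha_i$. Since $\Gamma'$ surrounds $G$, we have $l(\Gamma')\ge P(s)$. Therefore

$$\sum l(\alpha_i)<\sum l(\sigma_i)+\delta .$$

The set $(\sigma\cap G)\cup\bigcup\alpha_i$ is a connected finite graph in $U$. It contains $p$ and $q$, and its total length is less than $l(\sigma)+\delta$. Hence $\rho_U(p,q)<\rho(p,q)+2\delta$. ∎

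**3.4. Limits of almost convex sets.** In this subsection $M$ is either compact, with a continuous metric, or Euclidean space. For nonempty closed sets, $C_j\to C$ means that their distance functions converge locally uniformly. A sequence of closed sets meeting a fixed compact set has a convergent subsequence.

We call $(C_j)$ *asymptotically convex* if, for every compact $Q$ and every $\delta>0$,

$$\rho_{C_j}(p,q)\le(1+\delta)\rho(p,q)\qquad(p,q\in C_j\cap Q)$$

for all large $j$.

**Lemma 3.4.** *Let $(C_j)$ be asymptotically convex and $C_j\to C$. Then $C$ is convex, and every compact subset of $\operatorname{int}C$ lies in $\operatorname{int}C_j$ for large $j$.*

*Proof.* The first assertion follows from the Arzelà–Ascoli theorem. If the second fails, then along a subsequence there are $x_j\notin C_j$ with $x_j\to x\in\operatorname{int}C$. Work in a chart in which $g(x)$ is Euclidean, and take a closed coordinate ball $B\subset C$ centered at $x$. The Euclidean distance $d_j$ to $C_j\cap B$ tends to zero uniformly on $B$.

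Let $y_j$ maximize $d_j(y)-\frac12|y-x_j|$ on $B$, and put $s_j=d_j(y_j)$. Then $s_j\ge d_j(x_j)+\frac12|y_j-x_j|$. So $s_j>0$, $s_j\to0$ and $y_j\to x$. Also

$$d_j(y)\le s_j+\tfrac12|y-y_j|\qquad(y\in B).$$

By the continuity of $g$, the sets $((C_j\cap B)-y_j)/s_j$ are asymptotically convex in Euclidean space. A subsequence converges to a convex set whose distance function $d$ satisfies $d(0)=1$ and $d(y)\le1+|y|/2$. But $d(y)=1+|y|$ on the ray from $0$ pointing away from the nearest point of that set. This is a contradiction. ∎

**Corollary 3.5.** *Let $(C_j)$ be asymptotically convex in $\mathbb R^N$, with $0\notin\operatorname{int}C_j$. Let $H$ be a closed half-space with $0\in\partial H$. If each point of $\operatorname{int}H$ belongs to $C_j$ for large $j$, then $C_j\to H$.*

*Proof.* Every subsequential limit is convex, contains $H$, and does not have $0$ as an interior point. So it equals $H$. ∎

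## 4. A LOWER BOUND FOR THE DISTORTION

From now on $M$ is compact, $N\ge3$, and $g_0$ is a smooth metric with distance $\rho_0$. Gradients, inner products, Lipschitz constants, the exponential map and the open balls $B(m,s)$ refer to $g_0$. The symbols $l$, $\rho$, $\rho_C$ and $D$ refer to $g=e^{2u}g_0$.

Let $\nu\in T_m(M)$ be a unit vector. We say that a closed set $C$ has an *inner ball of radius $s$ at $\nu$* if

$$m\in\partial C\quad\text{and}\quad B(\exp_m(-s\nu),s)\subset C .$$

It then has inner balls of all smaller radii at $\nu$. If a closed set $C\ne M$ contains $B(o,s)$, it has an inner ball of radius $s$. Indeed, take a point $m$ of $M\setminus\operatorname{int}C$ nearest to $o$, and let $\nu$ be the final velocity of a shortest unit speed $g_0$-geodesic from $o$ to $m$.

**4.1. A single ripple.** Let $y,z\in C^\infty(M)$ satisfy $|\nabla y|,|\nabla z|\le1/2$. We call the pair $(y,z)$ *adapted* to a unit vector $\nu\in T_m(M)$ if $\nu,\nabla y(m),\nabla z(m)$ are linearly independent and $\langle\nu,\nabla y(m)\rangle>0$. For positive $A,a,\varepsilon$ define

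$$\phi=ay-\cos(az),\qquad w=\varepsilon\sin^2(A\phi/\varepsilon). \tag{4.1}$$

Then $0\le w\le\varepsilon$ and $\operatorname{Lip}w\le Aa$.

**Proposition 4.1.** *Let $(y,z)$ be adapted to every vector in a compact set $\mathcal K$ of unit vectors. For all sufficiently large $A$ the following holds. Let $a\ge A$ and $0<\varepsilon\le1/A$. Let $u=v+w+h$, where $h$ is continuous and*

$$\operatorname{Lip}v\le a/A,\qquad |h|\le\varepsilon/A .$$

*If a closed set $C$ has an inner ball of radius $A/a$ at some $\nu\in\mathcal K\cap T_m(M)$, then there are $p,q\in C\cap B(m,A/a)$ with*

$$\rho_C(p,q)>(1+\varepsilon/A)\,\rho(p,q).$$

*Proof.* Otherwise there is a sequence of data, with $A\to\infty$, for which

$$\rho_C\le(1+\varepsilon/A)\rho\quad\text{on } C\cap B(m,A/a). \tag{4.2}$$

We omit the index of the sequence and pass to subsequences freely. The symbols $o$ and $O$ refer to this sequence and are uniform in the other variables. We may assume that

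$$\nu\to\bar\nu\in\mathcal K,\quad \nabla y(m)\to\eta,\quad \nabla z(m)\to\zeta,\quad az(m)\to\tau \pmod{2\pi}.$$

Thus $\bar\nu,\eta,\zeta$ are linearly independent and $\langle\bar\nu,\eta\rangle>0$.

*Step 1: moving the contact point to a crest of the corrugation.* Identify $T_m(M)$ with $\mathbb R^N$ by convergent orthonormal frames, and use the chart $x\mapsto\exp_m(x/a)$. These charts are defined on closed balls exhausting $\mathbb R^N$. Multiply $g_0$-lengths by $a$ and $g$-lengths by $ae^{-v(m)}$. On bounded sets, $g_0$ then converges smoothly to the Euclidean metric, and $g$ converges to it uniformly.

By (4.2), the sets $C$ read in these charts are asymptotically convex. For each fixed $R$, their inner balls of rescaled radius $R$ converge to the Euclidean ball with center $-R\bar\nu$ and radius $R$. Corollary 3.5 gives

$$C\to H:=\{x:\langle\bar\nu,x\rangle\le0\}.$$

Since $\zeta$ is not parallel to $\bar\nu$, there is $x^0\in\partial H$ with $\tau+\langle\zeta,x^0\rangle\in2\pi\mathbb Z$. Fix $R$, and let $m'$ be a point of $M\setminus\operatorname{int}C$ that is $\rho_0$-nearest to $x^0-R\bar\nu$. By Lemma 3.4, compact subsets of $\operatorname{int}H$ eventually lie in $\operatorname{int}C$. Each point outside $H$ eventually lies outside $C$. Hence $m'\to x^0$ in the chart.

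Consequently $az(m')\to0\pmod{2\pi}$, and $C$ has an inner ball of radius $(R+o(1))/a$ at a vector $\nu'\in T_{m'}(M)$ with $\nu'\to\bar\nu$. By a diagonal argument, all this remains true when $R\to\infty$ slowly enough.

We replace $(m,\nu)$ by $(m',\nu')$ and center the chart at the new point. Inequality (4.2) still holds on each fixed bounded part of the chart. Subtracting a constant from $v$, we assume that $v(0)=0$.

*Step 2: local expansions.* In the new chart, $\phi-\phi(0)$ converges smoothly on bounded sets to $\langle\eta,x\rangle+1-\cos\langle\zeta,x\rangle$. Put

$$\psi=(\phi-\phi(0))/|\nabla\phi(0)|.$$

Rotate the coordinates so that $e_2=\nabla\psi(0)$ and $e_1$ is the normalized component of $\nabla z(m)$ orthogonal to $\nu$ and $e_2$. Then

$$\langle\nu,e_1\rangle=0,\qquad \lim\,\langle\nu,e_2\rangle>0,\qquad \partial_{11}\psi(0)\to k:=\langle\zeta,e_1\rangle^2/|\eta|>0. \tag{4.3}$$

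Write $x=(x_1,x^\perp)$ and $x^\perp=(x_2,x')$. Define $T=\varepsilon^{1/2}A^{-1/4}$, so that

$$T=o(\sqrt\varepsilon),\qquad \varepsilon/A=o(T^2).$$

For $x_1=O(T)$ and $x^\perp=O(T^2)$, Taylor's formula gives

$$\psi=x_2+\tfrac k2x_1^2+o(T^2),\qquad \partial_1\psi=kx_1+o(T),\qquad \nabla\psi=e_2+O(T). \tag{4.4}$$

The function $w$ vanishes on levels of $\psi$ with spacing $\Delta=\pi\varepsilon/(A|\nabla\phi(0)|)=o(T^2)$. If $\psi_0$ is any of these levels, then

$$w=\varepsilon\sin^2\bigl(\pi(\psi-\psi_0)/\Delta\bigr). \tag{4.5}$$

The rescaled $g_0$ is Euclidean up to $O(|x|^2/a^2)$, and $h=o(T^2)$. So for $|x|=O(T)$ the length element of $g$ is

$$(1+o(T^2))\,e^{v+w}\,|dx|. \tag{4.6}$$

The Lipschitz constant of $v$ on the unit ball of the chart is $o(1)$.

For fixed $R$, the rescaled $g_0$-distance from $-R\nu$ has value $R$ and gradient $\nu$ at $0$. Near $0$ it converges in $C^2$ to the Euclidean distance from $-R\bar\nu$. It is therefore eventually at most $R+\langle\nu,x\rangle+|x|^2/R$ for $|x|\le2T$. As $R$ is arbitrary, there are positive numbers $\delta\to0$ with

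$$\{x:\ |x|\le2T,\ \langle\nu,x\rangle<-\delta|x|^2\}\subset C. \tag{4.7}$$

In particular, Corollary 3.5 also applies to the sets $T^{-2}C$, and

$$T^{-2}C\to H. \tag{4.8}$$

*Step 3: a curve in a valley.* For $0\le\psi_0\le kT^2$, the equation $\psi(t,\beta(t),0)=\psi_0$ defines a function $\beta$ on $[-T,T]$. By (4.4),

$$\beta(t)=\psi_0-\tfrac k2t^2+o(T^2),\qquad \beta'(t)=-kt+o(T).$$

Let $p$ and $q$ be the ends of the curve $\sigma(t)=(t,\beta(t),0)$. In view of (4.3), (4.7) and $\Delta=o(T^2)$, we can choose a level $\psi_0=\frac k2T^2-o(T^2)$ on which $w=0$ and for which $p,q\in C$. Note that $\beta(\pm T)=o(T^2)$.

Put $V(t)=v(te_1)$ and $l_0=\int_{-T}^Te^{V(t)}dt$. Along $\sigma$ we have $w=0$ and $v=V(t)+o(T^2)$. So (4.6) gives

$$l(\sigma)=l_0+\tfrac13k^2T^3+o(T^3).$$

By (4.2), there is a curve $x(s)$ in $C$ from $p$ to $q$ with

$$l(x)\le l_0+\tfrac13k^2T^3+o(T^3). \tag{4.9}$$

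Parametrize it by Euclidean arc length $s\in[0,L]$. Then $L=O(T)$ and $|x(s)|=O(T)$.

*Step 4: the curve in $C$ must follow the valley.* Set

$$E=\int_0^L(1-\dot x_1)\,ds,\qquad P=\int_0^Lw(x(s))\,ds,\qquad X=\max|x^\perp(s)|.$$

Since $1-\dot x_1=\frac12|\dot x-e_1|^2$, we have

$$\tfrac12\int_0^L|\dot x^\perp|^2ds\le E,\qquad X\le o(T^2)+\sqrt{2LE}. \tag{4.10}$$

Along the curve, $e^{v+w}\ge e^{V(x_1)}(1+w-o(1)X)$. Also $\int_0^Le^{V(x_1)}\dot x_1\,ds=l_0$. Hence

$$l(x)\ge l_0+(1-o(1))(E+P)-o(T)X-o(T^3).$$

By (4.10), $TX=O(T^3+E)$. Comparing with (4.9), we obtain

$$E+P\le\tfrac13k^2T^3+o(T^3). \tag{4.11}$$

In particular $X=O(T^2)$, so (4.4) applies along the curve.

Let $\chi(s)=\psi(x(s))-\psi_0$ and $Y=\max|\chi|$. We have $\chi(0)=0$ and $|\dot\chi|\le|\dot x_2|+O(T)$, so $\int\dot\chi^2ds=O(T^3)$. We estimate the cost of crossing the ridges of $w$ by a device familiar from phase transitions [14]. By (4.5) and the Cauchy–Schwarz inequality,

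$$\frac2\pi\sqrt\varepsilon\,(Y-\Delta)\le\int_0^L\sqrt w\,|\dot\chi|\,ds\le\sqrt P\,\Bigl(\int_0^L\dot\chi^2ds\Bigr)^{1/2}=O(T^3).$$

Since $T=o(\sqrt\varepsilon)$, this gives $Y=o(T^2)$. By (4.4),

$$x_2=\tfrac k2(T^2-x_1^2)+o(T^2)\quad\text{along the curve}. \tag{4.12}$$

It remains to control $x'$. Integration by parts and (4.12) give

$$-\int_0^Lx_1\dot x_2\,ds=\int_0^Lx_2\dot x_1\,ds+o(T^3)=\tfrac23kT^3+o(T^3).$$

Moreover,

$$\int_0^Lx_1^2\,ds=\int_0^Lx_1^2\dot x_1\,ds+O(T^2E)=\tfrac23T^3+o(T^3).$$

From $\frac12\dot x_2^2\ge-kx_1\dot x_2-\frac12k^2x_1^2$ we conclude that

$$\tfrac12\int_0^L\dot x_2^2\,ds\ge\tfrac13k^2T^3-o(T^3).$$

Now (4.10) and (4.11) force $\int|\dot x'|^2ds=o(T^3)$. As $x'(0)=0$, we get $x'=o(T^2)$.

Choose $s$ with $x_1(s)=0$. Then $T^{-2}x(s)\to\frac k2e_2$, and this point lies outside $H$ by (4.3). Since $x(s)\in C$, this contradicts (4.8). ∎

**4.2. All directions.** The terms $v$ and $h$ in Proposition 4.1 allow us to superpose ripples of different sizes.

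**Lemma 4.2.** *There is $\kappa>1$, depending only on $(M,g_0)$, with the following property. For $b\ge\kappa$ and $0<\varepsilon\le1$ there is $W_{b,\varepsilon}\in C^\infty(M)$ such that:*

(i) *$0\le W_{b,\varepsilon}\le\varepsilon$ and $\operatorname{Lip}W_{b,\varepsilon}\le b$.*

(ii) *Let $u=v+W_{b,\varepsilon}+h$, where $\operatorname{Lip}v\le b/\kappa$, $h$ is continuous and $|h|\le\varepsilon/\kappa$. If a closed set $C$ has an inner ball of radius $\kappa/b$ at a vector in $T_m(M)$, then*

$$\rho_C(p,q)>(1+\varepsilon/\kappa)\rho(p,q)$$

*for some $p,q\in C\cap B(m,\kappa/b)$.*

*Proof.* Since $N\ge3$, every unit vector has an adapted pair, and adaptedness is an open condition. So the unit tangent bundle is covered by compact sets $\mathcal K_1,\dots,\mathcal K_I$ with adapted pairs $(y_i,z_i)$. Fix $A\ge2$ for which Proposition 4.1 holds for all of them. Put

$$\Lambda=4A^2,\qquad \kappa=\Lambda^{I+1},\qquad a_i=b\Lambda^i/\kappa,\qquad \varepsilon_i=\varepsilon\Lambda^{-i}.$$

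Then $a_i\ge A$ and $\varepsilon_i\le1/A$. Let $w_i$ be given by (4.1) with $y_i,z_i,a_i,\varepsilon_i$, and put $W_{b,\varepsilon}=\sum_iw_i$. Summing geometric series gives (i).

For (ii), choose $i$ so that $\mathcal K_i$ contains the given vector. We have

$$\operatorname{Lip}\Bigl(v+\sum_{n<i}w_n\Bigr)\le\frac{a_i}\Lambda+\frac{Aa_i}{\Lambda-1}\le\frac{a_i}A,\qquad \Bigl|h+\sum_{n>i}w_n\Bigr|\le\frac{\varepsilon_i}\Lambda+\frac{\varepsilon_i}{\Lambda-1}\le\frac{\varepsilon_i}A .$$

Also $A/a_i\le\kappa/b$ and $\varepsilon_i/A\ge\varepsilon/\kappa$. Apply Proposition 4.1 to $w_i$. ∎

**4.3. All scales.** For a modulus $\omega$ let

$$\mathcal X_\omega:=\{u\in C(M):\ |u(p)-u(q)|\le\omega(\rho_0(p,q))\ \text{ for all }p,q\}.$$

If $u\in\mathcal X_\omega$, then $e^{2u}g_0$ has modulus $\omega$.

**Theorem 4.3** (Lower bound). *Let $(M,g_0)$ be a compact connected smooth Riemannian manifold of dimension $N\ge3$. There is $c>0$ such that, for every non-Lipschitz modulus $\omega$, there are $u\in\mathcal X_\omega$ and $r_0>0$ with the following property. In the metric $e^{2u}g_0$, every nondense set $S$ containing a ball of radius $r<r_0$ satisfies*

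$$D(S)>1+c\,\theta(cr).$$

*In particular, every convex set with an interior point is dense. The function $u$ can be chosen with $\max|u|$ arbitrarily small.*

*Proof.* We discretize $\omega$ in the manner of Oskolkov [17]. Start with a small $t_0>0$. Given $t_n$, put $\varepsilon_n=\omega(t_n)/4$ and $b_n=\varepsilon_n/t_n$. Let $t_{n+1}<t_n$ be the largest number for which

$$\varepsilon_{n+1}\le\varepsilon_n/(2\kappa),\qquad b_{n+1}\ge2\kappa b_n. \tag{4.13}$$

It exists because $\omega$ is non-Lipschitz. By continuity, at least one of the two inequalities is an equality. We take $t_0$ so small that $b_0\ge\kappa$ and $2\varepsilon_0\le\log2$, and define

$$u=\sum_{n\ge0}W_{b_n,\varepsilon_n}.$$

Then $0\le u\le2\varepsilon_0$, which is as small as we wish. If $t=\rho_0(p,q)>0$, then

$$|u(p)-u(q)|\le\sum_{t_n\le t}\varepsilon_n+\sum_{t_n>t}b_nt\le\omega(t).$$

Indeed, every term is at most $\omega(t)/4$, and by (4.13) each sum is at most twice its largest term. So $u\in\mathcal X_\omega$.

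By (4.13) we also have $\sum_{j<n}b_j\le b_n/\kappa$ and $\sum_{j>n}\varepsilon_j\le\varepsilon_n/\kappa$. Thus Lemma 4.2(ii) applies to $u$ with $(b,\varepsilon)=(b_n,\varepsilon_n)$ for every $n$.

Let $r<r_0:=2\kappa/b_0$ and let $S$ be as in the statement. Since $\rho\le2\rho_0$, the closed set $\bar S\ne M$ contains a $\rho_0$-ball of radius $r/2$. So it has an inner ball of that radius. Let $n$ be the least index with $\kappa/b_n\le r/2$. Then $n\ge1$ and $b_{n-1}<2\kappa/r$. By (2.1) and Lemma 4.2,

$$D(S)\ge D(\bar S)>1+\varepsilon_n/\kappa .$$

By (2.2), $4\varepsilon_j\ge\theta(1/(4b_j))$ for all $j$. If $\varepsilon_n=\varepsilon_{n-1}/(2\kappa)$, it follows that

$$\varepsilon_n\ge\frac1{8\kappa}\,\theta\Bigl(\frac r{8\kappa}\Bigr).$$

Otherwise $b_n=2\kappa b_{n-1}<4\kappa^2/r$, and

$$\varepsilon_n\ge\frac14\,\theta\Bigl(\frac r{16\kappa^2}\Bigr).$$

In both cases the assertion holds with $c=1/(16\kappa^2)$. ∎

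**Remark 4.4.** A small coordinate ball contains a metric ball of comparable radius. So by Theorem 3.2 the lower bound is optimal, up to the constants, among all metrics with modulus $\omega$. By Theorems 3.2 and 3.3, neither the non-Lipschitz assumption nor the assumption $N\ge3$ can be dropped from the conclusion that nonempty convex open sets are dense.

## 5. APPLICATIONS

We keep the assumptions of Theorem 4.3 on $M$, $g_0$ and $\omega$.

**5.1. The Lipschitz criterion.** Proposition 3.1 turns Theorem 4.3 into a statement about subgradients.

**Corollary 5.1.** *For the metric of Theorem 4.3, let $U$ be a nondense open set containing a ball of radius $r<r_0$. There is a locally Lipschitz function on $U$ whose Fréchet subgradients have norm at most $1$ and which is not Lipschitz with rank $1+c\,\theta(cr)$.*

For $\omega(t)=t^\alpha$ with $0<\alpha<1$, the least possible loss over all such sets $U$ is thus of exact order $r^{\alpha/(1-\alpha)}$.

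**5.2. Convex functions.** Call a continuous function $f$ on an open set $U$ *locally quasiconvex* if every point of $U$ has a neighborhood in which any two points $p,q$ are joined by some shortest path in $U$ along which $f\le\max\{f(p),f(q)\}$. Continuous geodesically convex functions have this property.

**Corollary 5.2.** *For the metric constructed in Theorem 4.3, every locally quasiconvex function on a connected open set is constant.*

*Proof.* If $f$ is not locally constant, there are points $o,o'$ and a number $\tau$ such that $f(o)<\tau<f(o')$ and the closed ball $G$ with center $o$ and radius $2\rho_0(o,o')$ lies in $U$. Put $C=G\cap\{f\le\tau\}$. Let $m$ be a point of $M\setminus\operatorname{int}C$ nearest to $o$. It lies in the interior of $G$, and $C$ has inner balls of all small radii there. Points of $C$ near $m$ are joined by shortest paths in $C$. This contradicts Lemma 4.2(ii) with $(b_n,\varepsilon_n)$ for large $n$. ∎

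**5.3. Generic metrics.** Finally we eliminate the convex sets of intermediate dimension as well. We need a conformal version of the theorem that generic metrics have no nontrivial totally geodesic submanifolds [11, 16]. The proof follows the jet argument of [11].

**Lemma 5.3.** *For a dense set of $v\in C^\infty(M)$, the metric $e^{2v}g_0$ has no totally geodesic submanifold, however small, of dimension between $2$ and $N-1$.*

*Proof.* Let $\mathcal O$ be the manifold of $g_0$-orthonormal triples $(e_1,e_2,e_3)$ of tangent vectors, and let $d=\dim\mathcal O$. With $R$ and $\nabla$ the curvature tensor and connection of $e^{2v}g_0$, put

$$\Phi_n=(\nabla^n_{e_1,\dots,e_1}R)(e_2,e_1,e_1,e_3),\qquad n=0,\dots,d.$$

Suppose that $e_1,e_2$ are tangent and $e_3$ is normal to a totally geodesic submanifold. Then $\Phi_0=0$. The same is true after parallel transport along the geodesic with velocity $e_1$, so all $\Phi_n$ vanish.

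The formula for a conformal change of curvature gives

$$\Phi_n=\pm e^{2v}\,(\nabla_0^{n+2}v)(e_1,\dots,e_1,e_2,e_3)+\cdots,$$

where $\nabla_0$ is the connection of $g_0$ and the omitted terms involve only the $(n+1)$-jet of $v$. Let $\mathcal E$ be the space of restrictions to $M$ of the polynomials of degree at most $d+2$, for some embedding of $M$ in a Euclidean space. It realizes every $(d+2)$-jet at every point.

Fix $v$. By the triangular structure above, the map $\mathcal E\times\mathcal O\to\mathbb R^{d+1}$ that evaluates $(\Phi_0,\dots,\Phi_d)$ for $v+\varphi$, $\varphi\in\mathcal E$, is a submersion. Its zero set is empty or has dimension $\dim\mathcal E-1$, so its projection to $\mathcal E$ has measure zero. Hence there are arbitrarily small $\varphi$ outside this projection. ∎

We shall also use a theorem of Cheeger and Gromoll [3, Theorem 1.6]: for a smooth metric, a closed, connected, locally convex set is a topological manifold with possibly empty boundary, whose manifold interior is a smooth totally geodesic submanifold. It applies to our closed convex sets, since shortest paths of a smooth metric are locally unique.

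The set $\mathcal X_\omega$ is a complete metric space under the uniform distance.

**Theorem 5.4.** *Let $(M,g_0)$ be a compact connected smooth Riemannian manifold of dimension $N\ge3$, and let $\omega$ be a non-Lipschitz modulus. For all $u$ in a dense $G_\delta$ subset of $\mathcal X_\omega$, every nonempty closed convex set of $e^{2u}g_0$ is a point, a shortest path, a closed geodesic, or $M$.*

*Proof.* Let $\mathcal L$ be the class of metric spaces isometric to a point, a compact interval, or a circle with its arc length distance. It is closed under Gromov–Hausdorff convergence of compact spaces. Define two subsets of $\mathcal X_\omega$:

- $\mathcal F_n$ consists of those $u$ that admit a closed convex set $C\ne M$ containing a $\rho_0$-ball of radius $1/n$.
- $\mathcal G_n$ consists of those $u$ that admit a closed convex set with empty interior whose Gromov–Hausdorff distance from $\mathcal L$ is at least $1/n$.

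It suffices to show that these sets are closed and have empty interior.

Let $u_j\to u$, with corresponding convex sets $C_j$. We may assume that $C_j\to C$. The sequence is asymptotically convex for $e^{2u}g_0$, and it also converges in the Gromov–Hausdorff sense. By Lemma 3.4, $C$ is convex. The same lemma shows that $C=M$ forces $C_j=M$ for large $j$, and that $\operatorname{int}C\ne\emptyset$ forces $\operatorname{int}C_j\ne\emptyset$. Hence $\mathcal F_n$ and $\mathcal G_n$ are closed.

Given $u\in\mathcal X_\omega$, put $u_\lambda(p)=\min_q(u(q)+\lambda\rho_0(p,q))$. These functions are $\lambda$-Lipschitz and tend uniformly to $u$ as $\lambda\to\infty$. They belong to $\mathcal X_\omega$. To see this, let $q$ be a minimizer for $p$. Given $p'$, choose $q'$ on a shortest $g_0$-geodesic from $p'$ to $q$ with

$$\rho_0(p',q')=\min\{\rho_0(p',q),\rho_0(p,q)\}.$$

Then $\rho_0(q',q)\le\rho_0(p,p')$, so $u_\lambda(p')\le u_\lambda(p)+\omega(\rho_0(p,p'))$.

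Thus the functions $v=(1-\delta)u_\lambda$, with $0<\delta<1$, are dense in $\mathcal X_\omega$. Fix one of them. If $v_j\to v$ uniformly with bounded Lipschitz constants, then $v_j\in\mathcal X_\omega$ for large $j$. Indeed, the increments of $v_j-v$ over distance $t$ are at most $\min\{Kt,\,2\max|v_j-v|\}$ for a fixed $K$. Since $\omega$ is non-Lipschitz, for large $j$ this is at most $\delta\omega(t)$ for all $t$.

First take $v_j=v+W_{b,1/j}$ with $b=\kappa\max\{\lambda,n\}$. By Lemma 4.2, $v_j\notin\mathcal F_n$.

Next take smooth $v_j$, obtained by mollifying $v$ and then perturbing as in Lemma 5.3. For these metrics, the theorem of Cheeger and Gromoll shows that a closed convex set with empty interior is a point, an arc or a simple closed curve. Being convex, it is a length space, so it belongs to $\mathcal L$. Thus $v_j\notin\mathcal G_n$.

Therefore both $\mathcal F_n$ and $\mathcal G_n$ have empty interior. ∎

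## REFERENCES

1. A. D. Aleksandrov and V. A. Zalgaller, *Intrinsic Geometry of Surfaces*, Transl. Math. Monographs 15, Amer. Math. Soc., Providence, 1967.
2. A. Y. Burtscher, *Length structures on manifolds with continuous Riemannian metrics*, New York J. Math. **21** (2015), 273–296.
3. J. Cheeger and D. Gromoll, *On the structure of complete manifolds of nonnegative curvature*, Ann. of Math. **96** (1972), 413–443.
4. F. H. Clarke, R. J. Stern and P. R. Wolenski, *Subgradient criteria for monotonicity, the Lipschitz condition, and convexity*, Canad. J. Math. **45** (1993), 1167–1183.
5. P. Creutz and M. Romney, *Triangulating metric surfaces*, Proc. London Math. Soc. **125** (2022), 1426–1451.
6. P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, New York, 1970.
7. M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, Boston, 1999.
8. P. Hartman and A. Wintner, *On the problems of geodesics in the small*, Amer. J. Math. **73** (1951), 132–148.
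9. M. Kunzinger, R. Steinbauer and M. Stojković, *The exponential map of a $C^{1,1}$-metric*, Differential Geom. Appl. **34** (2014), 14–24.
10. Yu. S. Ledyaev and Q. J. Zhu, *Nonsmooth analysis on smooth manifolds*, Trans. Amer. Math. Soc. **359** (2007), 3687–3732.
11. A. Lytchak and A. Petrunin, *About every convex set in any generic Riemannian manifold*, J. Reine Angew. Math. **782** (2022), 235–245.
12. A. Lytchak and A. Yaman, *On Hölder continuous Riemannian and Finsler metrics*, Trans. Amer. Math. Soc. **358** (2006), 2917–2926.
13. E. Minguzzi, *Convex neighborhoods for Lipschitz connections and sprays*, Monatsh. Math. **177** (2015), 569–625.
14. L. Modica, *The gradient theory of phase transitions and the minimal interface criterion*, Arch. Rational Mech. Anal. **98** (1987), 123–142.
15. R. Monti and M. Rickly, *Geodetically convex sets in the Heisenberg group*, J. Convex Anal. **12** (2005), 187–196.
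16. T. Murphy and F. Wilhelm, *Random manifolds have no totally geodesic submanifolds*, Michigan Math. J. **68** (2019), 323–335.
17. K. I. Oskolkov, *Approximation properties of summable functions on sets of full measure*, Math. USSR-Sb. **32** (1977), 489–514.
18. C. Sämann and R. Steinbauer, *On geodesics in low regularity*, J. Phys. Conf. Ser. **968** (2018), 012010.
19. J. H. C. Whitehead, *Convex regions in the geometry of paths*, Quart. J. Math. Oxford **3** (1932), 33–42.
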